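# The Minimax Rate for Estimating the Label Marginal under Open Set Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Open Set Label Shift (OSLS), unlabeled target data mix $k$ known classes with a novel one. Garg, Balakrishnan and Lipton (2022) estimate the target label marginal from $n$ source and $m$ target examples with error $\widetilde O(k^{3/2}/\sqrt n+k/\sqrt m)$, provided a black-box classifier has a pure top bin for every class. We give a linear program with error $O(\sqrt{k/n}+\sqrt{k/m})$ under the same hypothesis. This rate is optimal, and their estimator does not attain it. Our estimator also stays consistent when the known classes are confused with one another inside the bins. We determine the minimax error, up to universal constants, jointly in the number of classes, both sample sizes, the confidence level, the bin mass, the confusion among known classes and the leakage of the novel class. Confusion raises the number of labeled examples needed from order $k$ to order $k^2$. A tuning-free version loses only an iterated logarithm in the bin mass, and this loss is unavoidable.

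## 1 Introduction

Consider a laboratory that holds a labeled atlas of several hundred cell types and wants the composition of a new tissue sample. The proportions differ from those in the atlas, and some cells belong to no catalogued type. A classifier trained on the atlas is mostly right when it is confident, but it still mixes up closely related types. How many cells must the laboratory collect?

Garg, Balakrishnan and Lipton [7] formalized this setting as OSLS. Their method, PULSE, runs Best Bin Estimation (BBE) [8] once per known class, using the *top bin* of inputs that score highly for that class. Their Theorem 1 (formally, Theorem 3) bounds the summed error of these $k$ estimates, with probability $1-\delta$, by

$$
\beta+O\left(\frac1\epsilon\sqrt{\frac{k^3\log(4k/\delta)}{n}}+\frac1\epsilon\sqrt{\frac{k^2\log(4k/\delta)}{m}}\right).\tag{1}
$$

Here $\beta$ is the total impurity of the bins, and each bin holds at least a fraction $\epsilon$ of its class. The factor $1/\epsilon$ is read off from their proof. This bound needs more than $k^3$ labeled examples. It also does not vanish if one known class enters the bin of another.

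In this work we replace (1) by the optimal rate. First, we give an identifiability condition that tolerates confusion among known classes (Section 4). Next, we show that the dependence of (1) on $k,n,m$ is tight for PULSE, so a different estimator is needed (Section 5). We then propose Joint Bin Estimation (JBE), a linear program in which all classes share one error budget (Section 6).

Finally, we prove matching upper and lower bounds (Section 7). For fixed $\epsilon$ and $\delta$ they compare with (1) as follows, where $\rho$ measures confusion among known classes.

| Bins | Bound (1) | Minimax rate, attained by JBE |
|---|---|---|
| Pure | $\sqrt{\log k}\,(k^{3/2}/\sqrt n+k/\sqrt m)$ | $\sqrt{k/n}+\sqrt{k/m}$ |
| Confusion $\rho\le 1/2$, no novel mass | the same, plus a bias of up to $\rho$ | $\sqrt{k/n}+\sqrt{k/m}+\min\{\rho,\,k\sqrt{\rho/n}\}$ |

All proofs are in the appendices.

## 2 Related Work

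**Open set label shift.** To our knowledge, (1) is the best published bound for the full label marginal under the top bin hypothesis. Later work uses other assumptions. Ye et al. [16] use a reference sample of out-of-distribution data, and Liu et al. [13] obtain asymptotic normality under a density ratio model.

Dussap et al. [6] analyze feature matching under contamination. Their bias term vanishes when the embedding of the novel class is orthogonal to those of the known classes. If the thresholds of pure bins were given, their bound with indicator features would yield $\ell_1$ error $\widetilde O(\epsilon^{-1}(k/\sqrt n+\sqrt{k/m}))$. Our rate is smaller and requires no thresholds.

**Mixture proportion estimation.** Blanchard et al. [2] estimate one proportion through one-sided confidence bounds, and BBE [8] does so in the output space of a classifier. Sanderson and Scott [4] treat $k$ classes by $k$ separate estimates. Maximizing the total weight of several known components is the multi-sample $\kappa^*$ operator of Blanchard and Scott [3]; see also [10]. JBE takes its objective from that work. Our contribution is the constraint set and the resulting sharp rates.

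**Other related work.** Correcting by a confusion matrix is standard in the closed set problem [12], where Li et al. [1] build confidence regions from constraints in place of matrix inversion. Our concentration lemma applies classical line-crossing inequalities [9], in the spirit of offset processes [11]. The lower bounds use standard testing arguments [15], and the iterated logarithm arises as it does in adaptive testing [14].

## 3 Open Set Label Shift with Impure Bins

**Notation.** For a vector $x$, let $|x|_+=\sum_j\max(x_j,0)$. This quantity is monotone and subadditive. We write $\langle x\rangle$ for the point mass at $x$. The letters $C,c$ and the symbol $\asymp$ refer to positive universal constants.

Let $k\ge2$. The known classes have distributions $P_1,\dots,P_k$ on $\mathcal X$, and the novel class has distribution $P_{k+1}$. The target distribution is $Q=\sum_{j\le k+1}\pi_jP_j$, and we write $p=(\pi_1,\dots,\pi_k)$. We observe independent iid samples of size $n_j$ from each $P_j$, $j\le k$, and of size $m$ from $Q$. Their empirical measures are $\hat P_j$ and $\hat Q$. The loss is $\mathrm{TV}(\hat\pi,\pi)=\frac12\|\hat\pi-\pi\|_1$, taken over all $k+1$ classes.

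Put $n=\sum_jn_j$ and $n_*=\min_jn_j$. If source labels are random, we condition on them. When each label has probability at least $c_0/k$, as in the proof of (1), we have $n_*\ge c_0n/(2k)$ except with probability $ke^{-c_0n/(8k)}$. As in [7], a classifier $f:\mathcal X\to\Delta^{k-1}$ is trained on separate data and treated as fixed.

**Definition 1 (Bins).** The *top bins* $\mathcal A_j$ of class $j$ are the sets $\{f_j\ge c\}$ and $\{f_j>c\}$, $c\in\mathbb R$. Let $\mathcal X_j$ be the set where $j$ is the first index maximizing $f$. The *decision bins* are $\mathcal B_j=\{A\cap\mathcal X_j:A\in\mathcal A_j\}$.

Both families contain the empty set, and they agree at thresholds above $1/2$.

**Definition 2 (Bin quality).** Given bins $A_1,\dots,A_k$ with $\epsilon_j=P_j(A_j)>0$, let $K_{ji}=P_i(A_j)/\epsilon_j$ for $i,j\le k$. The *confusion*, *leakage* and *impurity* of the bins are

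$$
\rho=\max_{i\le k}\sum_{j\ne i}K_{ji},\qquad 
\nu=\pi_{k+1}\sum_j\frac{P_{k+1}(A_j)}{\epsilon_j},\qquad 
\beta=\sum_j\Big(\frac{Q(A_j)}{\epsilon_j}-\pi_j\Big).
$$

The class $\mathcal P(\epsilon,\rho,\nu)$ consists of all instances that have decision bins with $\min_j\epsilon_j\ge\epsilon$, confusion at most $\rho$ and leakage at most $\nu$. The learner does not know these bins.

The impurity is the bias term in (1), and $\beta\le\rho+\nu$. Bins with $\beta=0$ are *pure*.

## 4 Identifiability under Confusion

For given bins, define the *margin*

$$
\mu=\min\{|Kv|_+:\ \mathbf 1^\top v\ge0,\ |v|_+=1\}.
$$

**Proposition 1.**

1. $1-\rho\le\mu\le1+\rho$.
2. $\mu>0$ if and only if $K$ is invertible and every entry of $K^{-\top}\mathbf 1$ is positive.
3. If some bins have $\mu>0$ and $\nu=0$, then $p$ is the unique maximizer of $\sum_i\alpha_i$ among all $\alpha\ge0$ satisfying $\sum_i\alpha_iP_i(A)\le Q(A)$ for every bin $A$.

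This covers both sufficient conditions of [7] whenever the bins witness them. *Strong positivity* gives $K=I$. *Separability* corresponds to disjoint bins that carry all the mass of the known classes, with $K$ invertible. In that case $K^{-\top}\mathbf 1=(\epsilon_j)_j$. It also covers every confusion level $\rho<1$. At $\rho=1$ two classes can be identical.

## 5 The Cost of Reducing to $k$ PU Problems

Let $n_j=n/k$. The estimator behind (1) treats each class as a positive-unlabeled (PU) problem. It picks $A=\{f_j\ge c\}$ to minimize $(\hat Q(A)+w)/\hat P_j(A)$, where

$$
w=(1+\gamma_0)\sqrt{\tfrac12\log(4k/\delta)}\,\big(m^{-1/2}+(k/n)^{1/2}\big),\qquad \gamma_0\in(0,1).
$$

It returns $\tilde p_j=\hat Q(A)/\hat P_j(A)$. The later steps of PULSE multiply $\tilde p$ by a data-dependent scalar.

**Proposition 2.** Let $k$ be even and larger than a universal constant, and let $kw\le1$. On some instance in $\mathcal P(1/2,0,0)$, with probability at least $1-2\delta$,

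$$
\inf_{s\ge0}\|s\tilde p-p\|_1\ge kw/16 .
$$

The quantity $kw$ has the order of the stochastic term in (1). Each class accepts a bias of order $w$ in exchange for a larger bin, and these biases add up.

## 6 Joint Bin Estimation

**Overview.** JBE builds a polytope that contains $p$ with high probability and returns its point of largest total mass. This point has at least the mass of $p$, so it suffices to control overestimation. We constrain only the sum of the overestimates across classes.

**Levels.** Fix a set $\mathcal U\subset(0,1]$ of candidate bin masses and numbers $L_u$ with $\sum_{u\in\mathcal U}e^{-L_u}\le\delta/20$. We use two choices.

- *Known mass:* $\mathcal U=\{\epsilon\}$ and $L_\epsilon=\log(20/\delta)$.
- *Dyadic:* $u=2^{-i}$ and $L_u=\log(20(i+1)(i+2)/\delta)$, for $i\ge0$.

For integers $t\ge0$, set

$$
\eta_u=\sqrt{\frac{k+L_u}{um}+\frac{L_u}{un_*}},\qquad \gamma_{u,t}=\sqrt{\frac{2^t(k+L_u+t)}{un_*}} .
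$$

**Constraints.** For each $u$ with $\eta=\eta_u\le1$, and for both $\mathcal C=\mathcal A$ and $\mathcal C=\mathcal B$, require

$$
\sum_{j}\sup_{A\in\mathcal C_j}\Big\{\alpha_j\hat P_j(A)-(1+\eta)^2\hat Q(A)\Big\}\le12u\eta .\tag{2}
$$

For each such $u$ and each $t$ with $\gamma=\gamma_{u,t}\le1$, also require

$$
\sum_{j}\sup_{A\in\mathcal B_j}\Big\{\alpha_j\hat P_j(A)+\sum_{i\ne j}\frac{\alpha_i\hat P_i(A)}{1+\gamma}-(1+\eta)^2\hat Q(A)\Big\}\le12u\eta+3u2^{-t}\gamma .\tag{3}
$$

Constraint (2) ignores confusion. Constraint (3) corrects for confusion of size about $2^{-t}$.

**Estimator.** Let $\hat p$ maximize $\sum_j\alpha_j$ subject to $\alpha\ge0$, $\sum_j\alpha_j\le1$, (2) and (3). Output $\hat\pi=(\hat p,\,1-\sum_j\hat p_j)$.

The point $\alpha=0$ is feasible. Each supremum ranges over at most $n+m+1$ affine functions of $\alpha$, so for both choices of levels this is a linear program of polynomial size.

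## 7 Analysis of Joint Bin Estimation

**The minimax rate.** Let $\mathfrak R$ be the infimum of all $r$ for which some estimator satisfies $\Pr(\mathrm{TV}(\hat\pi,\pi)>r)\le\delta$ on all of $\mathcal P(\epsilon,\rho,\nu)$. Define

$$
\psi(L)=\frac1{1-\rho}\left(\nu+\sqrt{\frac{k+L}{\epsilon m}}+\sqrt{\frac{kL}{\epsilon n}}+\min\Big\{\rho,\ k\sqrt{\frac{\rho}{\epsilon n}}\Big\}\right).
$$

**Theorem 1.** Let $n_j=n/k$, $0<\epsilon\le1/4$, $0<\delta\le1/20$, $0\le\rho<1$ and $\nu\ge0$. Put $n_0=(k/\epsilon)\log\min\{k,1/\epsilon\}$.

1. If $n\ge128\,n_0$, then $\mathfrak R\asymp\min\{1,\psi(\log(1/\delta))\}$. The lower bound holds for every $n$.
2. If $n\le n_0/4$, then $\mathfrak R\asymp1$.

The upper bound is attained by JBE with known mass and one extra constraint, (9) below. The theorem shows that leakage is the only part of the bias $\beta$ that cannot be removed. Confusion below $1/k$ costs nothing, and constant confusion changes the source term to order $k/\sqrt n$.

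For $\rho=\nu=0$, it follows that the sample sizes needed for error $\zeta\le c$ are, up to constants,

$$
m\asymp\frac{k+\log(1/\delta)}{\epsilon\zeta^2},\qquad 
n\asymp\frac k\epsilon\Big(\frac{\log(1/\delta)}{\zeta^2}+\log\min\{k,1/\epsilon\}\Big).
$$

**A guarantee for arbitrary bins.** The upper bound rests on the next result, which allows any class sizes and any thresholds.

**Theorem 2.** Fix $u\in\mathcal U$ and bins $A_1,\dots,A_k$ with $\min_j\epsilon_j\ge u$. Let $\lambda=\sqrt{2(L_u+\log k)/(un_*)}$. With probability at least $1-\delta$, JBE satisfies the following.

(a) If the $A_j$ are top bins that are disjoint up to $Q$-null sets, then

$$(1-\lambda)\,\mathrm{TV}(\hat\pi,\pi)\le\beta+C\eta_u .$$

For overlapping top bins, add $C\sqrt{kL_u/(um)}$ to the right side.

(b) If the $A_j$ are decision bins, then

$$
(\mu-\lambda)\,\mathrm{TV}(\hat\pi,\pi)\le\nu+C(1+\rho)\Big(\eta_u+\min\Big\{\rho,\sqrt{\frac{\rho k}{un_*}}\Big\}\Big).
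$$

Part (a) improves (1) under its own hypotheses. With dyadic levels and $n_*$ of order $n/k$, the bound $\mathrm{TV}\le1$ gives

$$
\mathrm{TV}(\hat\pi,\pi)\le\beta+O\left(\sqrt{\frac{k}{\epsilon}\Big(\frac1n+\frac1m\Big)\log\frac{k\log(e/\epsilon)}{\delta}}\right).
$$

Pure bins are disjoint up to $Q$-null sets. For them the error is $O(\eta_u)$ once $\lambda\le1/2$, with no factor $\log k$. Part (b) gives a root-$n$ rate whenever decision bins have $\mu>0$ and $\nu=0$. This includes the separable case, for which [7] gives no consistency rate.

**Unknown bin quality.** Adapting to $\rho$ and $\nu$ is free, but adapting to $\epsilon$ is not.

**Theorem 3.** Take the parameter ranges of Theorem 1.

1. Dyadic JBE has error at most $C\psi(\log(1/\delta)+\log\log(e/\epsilon))$, with probability $1-\delta$, on every $\mathcal P(\epsilon,\rho,\nu)$ with $\epsilon n\ge256\,k\log k$.
2. Let $D\ge1$ be an integer with $N=\min\{m,n/k\}\ge D4^D$. For every estimator there are $\epsilon\in[4^{-D},2^{-D})$ and an instance in $\mathcal P(\epsilon,0,0)$ on which, with probability at least $1/4$, the error is at least $c\sqrt{\log\log(e/\epsilon)/(\epsilon N)}$.

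## 8 Conclusion

With pure bins, the label marginal under OSLS can be estimated from a number of examples linear in $k$. Confusion among known classes need not cause bias, but removing it takes order $k^2$ labeled examples. One linear program attains both rates and the transition between them.

### 8.1 Limitations and Future Work

We treat the classifier as given, do not optimize constants and report no experiments. For top bins with thresholds below $1/2$, or for unknown $\epsilon$, our sharp rates require $\epsilon n\ge Ck\log k$. We prove necessity only with $\log\min\{k,1/\epsilon\}$ in place of $\log k$. We do not claim that Theorem 2(b) is optimal when $\rho\ge1$.

## References

[1] M. Li, K. Han, Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.

[2] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.

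[3] G. Blanchard, C. Scott. Decontamination of mutually contaminated models. *AISTATS*, 2014.

[4] T. Sanderson, C. Scott. Class proportion estimation with application to multiclass anomaly rejection. *AISTATS*, 2014.

[5] K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proc. AMS*, 1994.

[6] B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

[7] S. Garg, S. Balakrishnan, Z. C. Lipton. Domain adaptation under open set label shift. *NeurIPS*, 2022.

[8] S. Garg, Y. Wu, A. Smola, S. Balakrishnan, Z. C. Lipton. Mixture proportion estimation and PU learning: a modern approach. *NeurIPS*, 2021.

[9] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 2020.

[10] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.

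[11] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[12] Z. C. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[13] S. Liu, Y. Liu, Q. Tian, P. Li, J. Qin. Semiparametric learning from open-set label shift data. arXiv:2509.14522, 2025.

[14] V. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 1996.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] C. Ye, R. Tsuchida, L. Petersson, N. Barnes. Open set label shift with test time out-of-distribution reference. *CVPR*, 2025.

## Appendix A. Proof for Identifiability

*Proof of Proposition 1.* (1) Let $E=K-I$. Its entries are nonnegative and its column sums are at most $\rho$. A vector $v$ in the definition of $\mu$ has negative part $v^-$ with $\|v^-\|_1\le1$. Summing $(Kv)_j\ge v_j-(Ev^-)_j$ over $\{j:v_j>0\}$ gives $\mu\ge1-\rho$. Taking $v=e_1$ gives $\mu\le1+\rho$.

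(2) By compactness, $\mu=0$ exactly when some $v\ne0$ has $\mathbf 1^\top v\ge0$ and $Kv\le0$. If $K$ is singular, a kernel vector with a suitable sign qualifies. Otherwise put $y=Kv$, so that $\mathbf 1^\top v=(K^{-\top}\mathbf 1)^\top y$. A nonzero $y\le0$ can make this nonnegative exactly when $K^{-\top}\mathbf 1$ has a nonpositive entry.

(3) The vector $p$ is feasible. If $\alpha$ is feasible and has at least the same sum, then $v=\alpha-p$ satisfies $\mathbf 1^\top v\ge0$. Since $\nu=0$, also $Kv\le0$. Hence $v=0$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Concentration and feasibility

A *chain* is a family of superlevel sets of one measurable function, each intersected with a fixed set called its support, together with the empty set. For a sample from $P$ and a chain $\mathcal C$, define the nonnegative variables

$$
D^+_\eta(P,\mathcal C)=\sup_{A\in\mathcal C}\{\hat P(A)-(1+\eta)P(A)\},\qquad 
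D^-_\eta(P,\mathcal C)=\sup_{A\in\mathcal C}\Big\{\frac{P(A)}{1+\eta}-\hat P(A)\Big\}.
$$

**Lemma 1.** Let $0<\eta\le1$. Suppose each $S_l$ has the form $\sum_{j\le d}D^+_\eta(P,\mathcal C_j)$ or $\sum_{j\le d}D^-_\eta(P,\mathcal C_j)$, for $d$ chains with disjoint supports and a sample of size at least $s$. Different $S_l$ may be dependent. For fixed weights $\theta_l\ge0$ with sum at most one, and $x>0$,

$$
\Pr\Big(\sum_l\theta_lS_l>\frac{3(d+x)}{\eta s}\Big)\le e^{-x}.
$$

*Proof.* For a unit-rate Poisson process $\Pi$, the process $\exp(a\Pi(t)-t(e^a-1))$ is a martingale. Take $a=\pm\eta$, and use $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta/(1+\eta)$. By the maximal inequality for nonnegative martingales, both

$$
\eta\sup_t\{\Pi(t)-(1+\eta)t\}\quad\text{and}\quad\eta\sup_t\{t/(1+\eta)-\Pi(t)\}
$$

exceed $y$ with probability at most $e^{-y}$. Either variable $Z$ therefore has $\mathbb Ee^{Z/2}\le2$.

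Consider one sum $S$, with sample size $s'\ge s$. Replace the number of points by a Poisson$(s')$ variable, keeping the normalization $1/s'$. Counts along a chain now have the law of $\Pi(s'P(A))$, and disjoint supports give independent counts. So $\mathbb Ee^{\eta s'S/2}\le2^d$ in this model.

The sum $S$ is monotone under adding points, and the integer $s'$ is a median of Poisson$(s')$ [5]. Returning to exactly $s'$ points thus costs a factor of at most two, and $\mathbb Ee^{\eta sS/2}\le2^{d+1}$. By convexity the same bound holds for $\sum_l\theta_lS_l$. Markov's inequality and $2(d+1)\log2\le3d$ finish the proof. ∎

**Lemma 2.** On every OSLS instance, $p$ satisfies all the constraints (2) and (3) with probability at least $1-6\delta/20$.

*Proof.* Fix $u$ and write $L=L_u\ge1$. Since $\sum_ip_iP_i\le Q$, the $j$-th supremum in (3) at $\alpha=p$ is at most

$$
p_jD^+_\eta(P_j,\mathcal B_j)+4D^-_\eta(Q,\mathcal B_j)+\sum_ip_iD^+_\gamma(P_i,\mathcal B_j).
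$$

Sum over $j$ and apply Lemma 1 to each of the three terms.

- With $d=1$, weights $p_j$ and $x=L$, the first sum is at most $6L/(\eta n_*)$.
- With $d=k$ and $x=L$, the second is at most $12(k+L)/(\eta m)$.
- With $d=k$, weights $p_i$ and $x=L+t$, the third is at most $3(k+L+t)/(\gamma n_*)=3u2^{-t}\gamma$.

The first two bounds total at most $12u\eta$. This proves (3), and also (2) for $\mathcal C=\mathcal B$.

The chains $\mathcal A_j$ may overlap. To separate them, attach to each target point its unobserved label, and let $\bar Q$ be the joint law. The chains $\bar{\mathcal A}_j=\{A\times\{j\}:A\in\mathcal A_j\}$ have disjoint supports. The set $A\times\{j\}$ has mass $p_jP_j(A)$ and empirical mass at most $\hat Q(A)$. So the $j$-th supremum in (2) is at most $p_jD^+_\eta(P_j,\mathcal A_j)+4D^-_\eta(\bar Q,\bar{\mathcal A}_j)$, and the same two bounds apply.

Level $u$ fails with probability at most $(4+\sum_{t\ge0}e^{-t})e^{-L}\le6e^{-L}$. Summing over $u$ gives the claim. ∎

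### B.2 Proof of Theorem 2

Write $L=L_u$, $\eta=\eta_u$, $v=\hat p-p$ and $T=\mathrm{TV}(\hat\pi,\pi)$. Since $T\le1$ and $\mu\le1+\rho$, we may assume $\eta\le1$. For the same reason we may assume $\beta\le1$ in (a) and $\nu\le1+\rho$ in (b).

We work on the event of Lemma 2 and on at most four further events, each failing with probability at most $e^{-L}\le\delta/20$. Feasibility of $p$ gives $\mathbf 1^\top v\ge0$. The novel class is then not overestimated, so $T=|v|_+$.

Put $z_j=Q(A_j)/\epsilon_j$, $\hat z_j=\hat Q(A_j)/\epsilon_j$ and $\hat K_{ji}=\hat P_i(A_j)/\epsilon_j$. Split $K=I+E$ and $\hat K=\hat I+\hat E$ into diagonal and off-diagonal parts.

**Step 1: the diagonal.** We have $1-\hat K_{jj}\le\eta+D^-_\eta(P_j,\{\emptyset,A_j\})/u$. Lemma 1 with weights $p_j$ gives

$$\sum_jp_j(1-\hat K_{jj})_+\le\eta+\frac{6L}{\eta un_*}\le7\eta.$$

The multiplicative Chernoff bound and a union bound give $\max_j(1-\hat K_{jj})\le\lambda$. As $\hat p_j\le p_j+\max(v_j,0)$,

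$$
|\hat p-\hat I\hat p|_+\le7\eta+\lambda T.\tag{4}
$$

**Step 2: the target sample.** For disjoint bins, Lemma 1 with $d=k$ gives $|\hat z-z|_+\le\eta\|z\|_1+3\eta$. Using $(1+\eta)^2\le1+3\eta\le4$, we get

$$
|(1+\eta)^2\hat z-z|_+\le C\eta(1+\|z\|_1).\tag{5}
$$

For overlapping bins, let $\eta'=\sqrt{kL/(um)}$, which we may assume is at most one. Lemma 1 with parameter $\eta'$, $d=1$ and weights $1/k$ gives $|\hat z-z|_+\le\eta'\|z\|_1+6\eta'$. Then (5) and its consequences hold with $\eta+\eta'$ on the right side.

**Step 3: part (a).** Every supremum in (2) is nonnegative. Evaluating the $j$-th at $A_j$ and dividing by $\epsilon_j\ge u$ gives $|\hat I\hat p-(1+\eta)^2\hat z|_+\le12\eta$. Adding (4) and (5), we obtain for either kind of bin

$$
|\hat p-z|_+\le C\eta(1+\|z\|_1)+\lambda T.\tag{6}
$$

Now $|z-p|_+=\beta$ and $\|z\|_1\le1+\beta\le2$. Hence $T\le\beta+C\eta+\lambda T$, which is (a).

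**Step 4: part (b).** The vector $z-Kp$ is nonnegative with sum $\nu$. So $\|z\|_1\le2(1+\rho)$, and

$$
\mu T\le|Kv|_+\le\nu+|K\hat p-z|_+ .\tag{7}
$$

Since $|E\hat p|_+\le\rho$, inequality (6) gives

$$
|K\hat p-z|_+\le\rho+C(1+\rho)\eta+\lambda T.\tag{8}
$$

This proves (b) with the first entry of the minimum, and settles the case $\rho=0$.

For $\rho>0$, let $t\ge0$ be the largest integer with $r:=2^{-t}\ge\min\{\rho,1\}$. Then $r\le2\rho$ and $\rho\le(1+\rho)r$. Let $\gamma=\gamma_{u,t}$. We claim that

$$
|K\hat p-z|_+\le C(1+\rho)(\eta+r\gamma)+\lambda T.
$$

If $\gamma>1$, the claim follows from (8). Otherwise apply Lemma 1 to each source class, with $d=k$ and $x=L+\log k$. Simultaneously for all $i$,

$$
\sum_{j\ne i}\Big(\frac{K_{ji}}{1+\gamma}-\hat K_{ji}\Big)_+\le\frac{3(k+L+\log k)}{\gamma un_*}\le6r\gamma .
$$

Because $\sum_i\hat p_i\le1$ and $1-(1+\gamma)^{-2}\le2\gamma$, this implies

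$$\Big|E\hat p-\frac{\hat E\hat p}{1+\gamma}\Big|_+\le2\rho\gamma+6r\gamma.$$

Constraint (3) gives

$$\Big|\hat I\hat p+\frac{\hat E\hat p}{1+\gamma}-(1+\eta)^2\hat z\Big|_+\le12\eta+3r\gamma.$$

Adding these two inequalities to (4) and (5) proves the claim.

Finally, $r(L+t)\le2L$, so $r\gamma\le\sqrt{2\rho k/(un_*)}+\sqrt2\,\eta$. Together with (7), this proves (b) with the second entry of the minimum. ∎

### B.3 Upper bounds in Theorems 1 and 3

For Theorem 1, use known mass. Write $L=\log(20/\delta)\asymp\log(1/\delta)$ and $s=\epsilon n/k$. Add to JBE the constraint

$$
\sum_j\big(\epsilon\alpha_j-2\hat Q(\mathcal X_j)\big)_+\le6(k+L)/m.\tag{9}
$$

Since $\epsilon p_j\le Q(\mathcal X_j)$, Lemma 1 with parameter $1$ and $d=k$ shows that $p$ violates (9) with probability at most $e^{-L}$. The proof in B.2 uses only that $p$ is feasible and that the maximizer satisfies (2) and (3), so it still applies.

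We have $\mu\ge1-\rho$, and the right side of Theorem 2(b) increases with $\rho$ and $\nu$. It remains to handle the term $\lambda T$. We may assume $\eta\le1$ and $s\ge128L$, since otherwise $\psi\ge c$.

*Case $\rho>1/2$.* If $s\le k$, then $\psi\ge c$. Otherwise $\min\{\rho,\sqrt{\rho k/s}\}\ge\frac12\sqrt{k/s}$. Then $\lambda T\le\sqrt2\,\eta+\sqrt{2k/s}$ is absorbed by the right side of (b).

*Case $\rho\le1/2$ and $s\ge128\log k$.* Here $\lambda\le1/4$, so $\mu-\lambda\ge1/4$.

*Case $\rho\le1/2$ and $s\ge128\log(1/\epsilon)$.* Let $J=\{j:\hat K_{jj}<3/4\}$. The Chernoff bound gives $\Pr(j\in J)\le e^{-s/32}$. The set $J$ is independent of the target sample, so $\mathbb E\sum_{j\in J}\hat Q(\mathcal X_j)\le e^{-s/32}$. By Markov's inequality, except with probability $e^{-L}$,

$$\sum_{j\in J}\hat Q(\mathcal X_j)\le e^{L-s/32}\le\epsilon e^{-s/64}.$$

Then (9) gives $\sum_{j\in J}\hat p_j\le6\eta^2+2e^{-s/64}\le C\eta$, because $\eta\ge s^{-1/2}$. Treating $J$ separately in Step 1 replaces the right side of (4) by $C\eta+T/4$. The rest of B.2 then holds with $1/4$ in place of $\lambda$.

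These cases cover $n\ge128n_0$, and the total failure probability is at most $12\delta/20$. This proves the upper bound in Theorem 1.

The first two cases do not use (9). Apply them to dyadic JBE at the level $u\in(\epsilon/2,\epsilon]$, where $L_u\asymp\log(1/\delta)+\log\log(e/\epsilon)$. This proves Theorem 3(1). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Lower bound in Theorem 1(1)

Write $L=\log(1/\delta)$, $g=1-\rho$ and $s=\epsilon n/k$. We use $\mathrm{KL}\le\chi^2$ and two standard tools [15].

*Two points.* Suppose the data laws of two instances have KL divergence at most $L/2$. By the Bretagnolle–Huber inequality, every test errs on one of them with probability at least $\frac14e^{-L/2}>\delta$. So $\mathfrak R$ is at least half the distance between their marginals.

*Hypercube.* Suppose instances are indexed by $\theta\in\{0,1\}^b$, and neighbors have KL divergence at most $1/2$. By Pinsker's inequality and Assouad's lemma, every decoder has expected Hamming error at least $b/4$ at some $\theta$. Its error is then at least $b/8$ with probability at least $1/7>\delta$.

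Take $\mathcal X=\{1,\dots,k,*\}$, with $f(j)=e_j$ and $f(*)$ uniform, and take the bins $A_j=\{j\}$. By default $P_j(j)=\epsilon$ for $j\le k$. All unspecified mass of any class sits at $*$, and unspecified proportions are zero. To *pair* classes $i$ and $j$ is to set $P_i(j)=P_j(i)=\rho\epsilon$. Changing the proportions of a pair by $(h,-h)$ changes $Q$ at its two points by $\epsilon gh(1,-1)$.

We obtain each term of $\psi$ separately, which suffices up to a constant. In (i)–(iii), classes 1 and 2 are paired.

**(i) Leakage.** Compare $(\pi_1,\pi_2)=(\frac14+h,\frac14-h)$ with $(\frac14-h,\frac14+h)$, where $\pi_{k+1}=\frac12$. In each instance let $\pi_{k+1}P_{k+1}$ put mass $2\epsilon gh$ on the point of the rarer class. The data laws coincide, and the leakage is $2gh$. Take $h=\frac14\min\{1,\nu/g\}$.

**(ii) Confidence, target sample.** Compare $(\frac14,\frac14)$ with $(\frac14+h,\frac14-h)$, again with $\pi_{k+1}=\frac12$. The $\chi^2$ divergence per target point is at most $8\epsilon g^2h^2$. Take $h=\frac14\min\{1,g^{-1}\sqrt{L/(\epsilon m)}\}$.

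**(iii) Confidence, source sample.** Compare $(\frac14,\frac14)$ with $(\frac14-h,\frac14+\rho h)$ for $h\le\frac18$, giving the remaining proportion to the novel class. In the second instance set $P_1(1)=\epsilon(1+\tau)$, where

$$\tau=\frac{(1-\rho^2)h}{1/4-h}\le\min\{1,16gh\}.$$

This leaves $Q$ unchanged and keeps the confusion at most $\rho$. The $\chi^2$ divergence per point of class 1 is at most $2\epsilon\tau^2$. Take $h=\frac1{32}\min\{1,g^{-1}\sqrt{L/s}\}$.

In all three cases the total divergence is at most $L/2$, so $\mathfrak R\ge h/2$. For $k=2$ these terms dominate the remaining ones.

For $k\ge3$, let $b=\lfloor(k-1)/2\rfloor\ge k/4$, and pair classes $2i-1$ and $2i$ for each $i\le b$. For $h\le1$, set

$$
\pi_{2i-1}=\frac{1+h\theta_i}{4b},\qquad\pi_{2i}=\frac{1-h\theta_i}{4b},\qquad\pi_k=\pi_{k+1}=\frac14 .
$$

Decode each $\theta_i$ as the value nearer in $\ell_1$ to the estimate for pair $i$. Every wrong bit costs at least $h/(4b)$ in $\ell_1$. So the hypercube bound gives $\mathfrak R\ge h/64$ whenever it applies.

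**(iv) Dimension, target sample.** Switching one bit from 0 to 1 has $\chi^2$ divergence at most $\epsilon g^2h^2/(2b)$ per target point. Take $h=\min\{1,g^{-1}\sqrt{b/(\epsilon m)}\}$.

**(v) Confusion.** Let $\rho>0$ and $gh\le\rho/2$. Let class $k$ enter every pair, with

$$
P_k(2i-1)=\frac\epsilon b\Big(\frac\rho2-gh\theta_i\Big),\qquad P_k(2i)=\frac\epsilon b\Big(\frac\rho2+gh\theta_i\Big).
$$

The confusion is $\rho$. Since $\pi_k=1/4$, the distribution $Q$ no longer depends on $\theta$. Switching one bit from 0 to 1 has $\chi^2$ divergence $4\epsilon g^2h^2/(\rho b)$ per point of class $k$. Take

$$h=\min\Big\{1,\ \frac{\rho}{2g},\ \frac1g\sqrt{\frac{\rho b}{8s}}\Big\}.$$

This gives the last term of $\psi$. ∎

### C.2 Proof of Theorem 1(2)

Let $x=\min\{k,1/\epsilon\}$, so that $s\le\frac14\log x$. If $x<4$, then $s\le1$ and construction (iii) gives $\mathfrak R\ge c$. Otherwise let $d=\lfloor x\rfloor$, and note that $d-1\ge\sqrt x$.

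Use the points $*$ and $a_j,b_j$ for $j\le k$. Let $f(*)$ be uniform and, with indices modulo $k$, let

$$
f(a_j)=e_j,\qquad f(b_j)=\tfrac34e_j+\tfrac14e_{j+1}.\tag{10}
$$

Put $G_j=\epsilon\langle b_j\rangle+(1-\epsilon)\langle*\rangle$. For $J\le d$, instance $J$ has $\pi_J=\pi_{k+1}=\frac12$ and

$$
P_J=G_J,\qquad P_j=\epsilon\langle a_j\rangle+(1-\epsilon)G_j\quad(j\ne J,\ j\le k).
$$

Its novel class puts mass $\epsilon$ on each $b_j$ with $j\le d$ and $j\ne J$, and the rest on $*$. The bins $\{a_J,b_J\}$ and $\{a_j\}$, $j\ne J$, show that the instance lies in $\mathcal P(\epsilon,0,0)$. The distribution $Q$ does not depend on $J$.

Draw $J$ uniformly. Its posterior is uniform on the classes $j\le d$ whose source sample misses $a_j$. Each class other than $J$ does so independently, with probability $(1-\epsilon)^{n/k}\ge e^{-2s}\ge1/(d-1)$. With probability at least $1-1/e$ there are thus two or more candidates, and every rule misidentifies $J$ with probability above $0.3$. The marginals are at mutual distance $1/2$, so $\mathfrak R\ge1/4$. ∎

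### C.3 Proof of Theorem 3(2)

In the space of C.1, replace the point $1$ by a copy of $[0,1]$ on which $f_1$ decreases strictly from $1$ to $3/4$. For $2\le j\le k$, let $P_j=\langle j\rangle$ and $\pi_j=0$. Let $G=\frac12\mathrm{Unif}[0,1]+\frac12\langle*\rangle$. The null instance has $P_1=Q=G$ and $\pi_1=1$.

Put $a=\log(1+D/6)$. For $D<i\le2D$, let $I_i=[0,2^{1-i}]$ and $h_i=\sqrt{a2^i/(2N)}\le1$. Obtain $G_i^\pm$ from $G$ by multiplying the density on $I_i$ by $1\pm h_i$ and adjusting the mass at $*$. Alternative $i$ is defined as follows.

- If $N=m$, take $P_1=G$, $Q=G_i^-$ and $\pi_1=1-h_i$.
- Otherwise take $P_1=G_i^+$, $Q=G$ and $\pi_1=1/(1+h_i)$.

In both cases $Q-\pi_1P_1$ is nonnegative and vanishes on $I_i$, and it defines the novel class. So alternative $i$ lies in $\mathcal P(2^{-i},0,0)$ and has $\pi_{k+1}\ge h_i/2$.

The one-point likelihood ratios $\ell_i$ against the null satisfy

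$$
\mathbb E_G(\ell_i-1)(\ell_{i'}-1)\le2h_ih_{i'}2^{-\max(i,i')}=\frac aN\,2^{-|i-i'|/2}.
$$

Since $e^{ay}-1\le y(e^a-1)$ for $y\in[0,1]$, the uniform mixture of the alternatives has

$$
\chi^2\le\frac1{D^2}\sum_{i,i'}\big(e^{a2^{-|i-i'|/2}}-1\big)\le\frac{6(e^a-1)}D=1
$$

relative to the null. Their total variation distance is therefore at most $1/2$.

Suppose that, for every $i$, an estimator had error below $h_i/4$ with probability above $3/4$ throughout $\mathcal P(2^{-i},0,0)$. The null belongs to all these classes. The test that rejects when $\hat\pi_{k+1}\ge h_{D+1}/4$ would then have both error probabilities below $1/4$, a contradiction. Finally, $a\asymp\log\log(e2^i)$ for $D<i\le2D$. ∎

### C.4 Proof of Proposition 2

Use the space and scores of (10). Let $P_j=\frac12\langle a_j\rangle+\frac12\langle b_j\rangle$ and $\pi_j=1/(2k)$ for $j\le k$, and let $\pi_{k+1}=1/2$. The novel class puts mass $w$ on each $b_j$ with $j\le k/2$, and the rest on $*$. The bins $\{a_j\}$ place this instance in $\mathcal P(1/2,0,0)$. We have

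$$
Q(a_j)=\frac1{4k},\qquad Q(\{a_j,b_j\})=\frac1{2k}+\frac w2\,\mathbb 1\{j\le k/2\}\le\frac1k .
$$

By Bernstein's inequality and $w\le1/k$, each of these $2k$ masses is estimated to within $4w/\sqrt k$. By Hoeffding's inequality, $|\hat P_j(a_j)-\frac12|\le w$. Each of these $3k$ statements fails with probability at most $\delta/(2k)$. Assume they all hold.

The BBE objective at $\{a_j\}$ is $\frac1{2k}+2w+O(w/\sqrt k)$. At $\{a_j,b_j\}$ it is at most $\frac1{2k}+\frac32w+O(w/\sqrt k)$. Larger bins keep the denominator equal to one and cannot lower the numerator. For large $k$, therefore, $\tilde p_j=\hat Q(\{a_j,b_j\})$.

For $j\le k/2$ and $j'=j+k/2$, this gives $\tilde p_j-\tilde p_{j'}\ge w/4$ and $\tilde p_{j'}\le3/(4k)$. If the scalar $s$ is at least $1/2$, the errors at $j$ and $j'$ sum to at least $w/8$, because $p_j=p_{j'}$. If $s<1/2$, the error at $j'$ alone is at least $1/(8k)\ge w/8$. Summing over the $k/2$ pairs proves the proposition. ∎
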